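# The Detection Threshold for Lipschitz Manifolds in Clutter at the Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scan statistics are the standard tool for finding a low-dimensional manifold hidden among outliers. For a $k$-dimensional Lipschitz manifold in $\mathbb R^{2k}$ and clutter of intensity $n$, the classical scan bound and a simple count of the sample both call for about $\sqrt n$ inliers. In this paper, we determine the minimax threshold in this critical dimension for bi-Lipschitz manifolds, up to constant factors and for every $k$. It is $\sqrt{n/\log n}$ for curves, $\sqrt{n/(\log n\log\log n)}$ for $k=2$, and $\sqrt n/(\log n)^{k/4}$ for $k\ge3$. Two polynomial-time tests attain these rates. The matching lower bound uses a random manifold that is bent independently at every scale and remains almost isometric to a cube.

## I. Introduction

Low-dimensional structure in data is often buried in outliers. Examples include a filament in a point cloud and a manifold sampled together with background clutter [3], [10]. Another is the matching of two images. Each candidate match is a point of $\mathbb R^2\times\mathbb R^2$, and the correct matches lie on a two-dimensional surface. Before estimating such a structure, one has to decide whether it is present.

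This decision can be written as a test between two Poisson processes on a window in $\mathbb R^d$:
$$
H_0:\ \text{intensity } n\,\mathrm{Leb},\qquad H_F:\ \text{intensity } n\,\mathrm{Leb}+m\,F_\#\mathrm{Leb}.\tag{1}
$$
Here $F:[0,1]^k\to\mathbb R^d$ is unknown, and $m$ is the expected number of inliers. The question is how small $m$ can be.

Arias-Castro, Donoho and Huo [3] found the threshold $n^{1/(1+\alpha)}$ for planar curves of Hölder smoothness $1<\alpha\le2$. Higher-dimensional versions include the connect-the-dots problem [4], scans over networks of polynomial pieces [5], and thin clusters in sensor networks [1]. For Lipschitz manifolds, scanning succeeds with order $n^{k/d}$ inliers, while counting the sample succeeds with order $\sqrt n$. The two bounds meet at $d=2k$, which is also the dimension of every matching problem between two $k$-dimensional spaces.

The closest results on this critical case concern paths of length $N$ in a planar lattice with Gaussian noise. There, [2] and [7] place the critical amplitude between roughly $1/\log N$ and $1/\sqrt{\log N}$. Their lower bound uses the multiscale paths of Häggström and Mossel [12], and it relies on the linear order of a path. To our knowledge, the order of the threshold in (1) at $d=2k$ was not known for any $k$.

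Our analysis rests on two classical facts of geometry. The deviations of a Lipschitz map from affine maps are square-summable over scales [9]. Conversely, bending a surface in normal directions changes its metric only to second order [14], [8]. Across $L$ scales, both facts point to an angle of $L^{-1/2}$ per scale.

**This paper makes three contributions.**

- We determine the threshold in (1) for bi-Lipschitz manifolds at $d=2k$, for every $k$. The logarithmic correction has three regimes, with the transition at $k=2$.
- We give polynomial-time tests that attain it. In every dimension they need only $o(\sqrt n)$ inliers.
- We construct a random manifold by composing independent bendings, and we bound the probability that it passes through any prescribed finite set. This gives a matching lower bound without using a linear order on the manifold.

## II. Preliminaries

**Notations.** We fix $k\ge1$ and $\Lambda>1$, and take $n$ large. The letters $c,C$ denote positive constants that depend only on $k,\Lambda$ and may change between occurrences. We write $|\cdot|$ for the Euclidean norm and $\mathcal W=[-2,2]^{2k}$ for the window. For a cube $Q$, $aQ$ is the concentric cube with $a$ times its side. Put
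$$
V=V_k(n)=\begin{cases}\log n,&k=1,\\ \log n\,\log\log n,&k=2,\\ (\log n)^{k/2},&k\ge3.\end{cases}
$$
Appendix A collects the remaining parameters.

**Definition 1** (Manifold class). The class $\mathcal F$ consists of the maps $F:[0,1]^k\to\mathcal W$ with
$$\Lambda^{-1}|x-x'|\le|F(x)-F(x')|\le\Lambda|x-x'|\quad\text{for all }x,x'.$$

**Definition 2** (Minimax risk). Under $P_0$ we observe a Poisson process of intensity $n$ on $\mathcal W$. Under $P_F$ we add a Poisson$(m)$ number of points $F(U_i)$, with $U_i$ independent and uniform on $[0,1]^k$. The points are unlabeled. The risk is
$$\mathcal R(n,m)=\inf_\phi\Big[P_0(\phi=1)+\sup_{F\in\mathcal F}P_F(\phi=0)\Big],$$
where the test $\phi$ may be randomized.

We describe the geometry of a finite set through the farthest-point order of Gonzalez [11].

**Definition 3** (Greedy order). Points $u_1,\dots,u_q\in[0,1]^k$ are in greedy order if, for $i\ge2$, the point $u_i$ is farthest from $\{u_1,\dots,u_{i-1}\}$ among $u_i,\dots,u_q$. Let $\rho_i$ be this distance, with $\rho_1=\infty$, and let $u_{\pi(i)}$ be a nearest earlier point. Define
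$$R_i=\min\big(\{\sqrt k\}\cup\{|u_{\pi(i)}-u_l|:l<i,\ l\ne\pi(i)\}\big).$$
The $\rho_i$ are nonincreasing, and $R_i\ge\rho_i$. The weight of the sequence is
$$W(u)=\prod_{i=2}^q\rho_i^{-k}\,\psi\Big(\log\frac{R_i}{\rho_i}\Big),\qquad\psi(t)=(1+t)^{-k/2}.$$

## III. Methods

We now describe the two tests and the prior used for the lower bound. Neither test needs to know $m$. Both use
$$L=\lfloor(\log_2n)/(100k)\rfloor,\qquad\sigma=L^{-1/2},$$
and scales $r=2^{-j}$ with integer $j\in[L,2L]$. The constants $C_1,C_2,C_3$ are chosen in the proofs.

### A. TubeScan

For $k\ge3$ we scan over runs of affine pieces, as in [3], [5]. Our pieces are thinner, by the factor $\sigma$, than a Lipschitz bound at one scale would allow.

1. A *piece* is indexed by $u\in\mathbb Z^{2k}$ and $B\in\mathbb Z^{2k\times k}$ with $|\sigma ru|\le C_1$ and $\|\sigma B\|\le C_1$. It is the set
$$\{\sigma ru+\sigma Bx+z:\ x\in[-r/2,r/2]^k,\ |z|\le C_1\sigma r\}.$$
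2. A *tube* is a union of $L$ pieces $(u_i,B_i)$ of one scale such that
$$\sum_{i<L}\big(\|u_{i+1}-u_i-B_ie_1\|_1+\|B_{i+1}-B_i\|_1\big)\le C_1L,\tag{2}$$
where $\|\cdot\|_1$ is the entrywise $\ell_1$ norm.

> **Algorithm 1: TubeScan**
> 1. For every scale $r$ and tube $T$, count the observations $N(T)$ in $T$.
> 2. Reject if some $N(T)$ exceeds $n\,\mathrm{Leb}(T\cap\mathcal W)+\Delta$, where $\Delta=C_2Lr^k\sqrt{n\sigma^k}$.

### B. ChainScan

For $k\le2$ we combine many scales in one polynomial of growing degree. Polynomial tests for paths appear in [7], and sums over ordered chains are used for directed polymers in [6].

Let $\delta=2^{-3L}$ and $q=\lceil\log L\rceil$. Partition $\mathcal W$ into cells of side $\delta$, and let $[z]$ be the center of the cell containing $z$. The family $\mathcal K$ of kernels is as follows.

1. For $k=1$, each $e\in\{\pm e_1,\pm e_2\}$ gives the kernel
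$$K(z)=h^{-1}\exp(-|z|/h)\,\mathbf 1\{2^{-2L-1}\le h\le2^{1-L}\},\qquad h=\langle z,e\rangle.$$
2. For $k=2$, there is one kernel for each scale $r$ and each $A\in(\sigma\mathbb Z)^{4\times2}$ with singular values in $[1/(2\Lambda),2\Lambda]$. Let $\Pi$ project onto the orthogonal complement of the range of $A$. With $h_t=2^{-t}r$ and $\sigma_t=\sqrt{t/L}$, put
$$K(z)=\sum_{L^{1/4}\le t\le L^{1/2}}\frac{\exp\big(-|\Pi z|/(\sigma_th_t)\big)}{(\sigma_th_t)^2}\,\mathbf 1\Big\{\langle z,Ae_1\rangle\ge\frac{h_t}{16\Lambda^2},\ |z|\le4\Lambda h_t\Big\}.$$

> **Algorithm 2: ChainScan**
> 1. Reject if the sample size exceeds its null mean by $n^{0.55}$.
> 2. Let $N_v$ be the count in the cell with center $v$, and let $\lambda=n\delta^{2k}$.
> 3. Set $X_v=(N_v+E_v-\lambda)/\sqrt\lambda+\mathrm i\,\xi'_v$, with independent $E_v\sim\mathrm{Unif}[-\frac12,\frac12]$ and $\xi'_v\sim N(0,1)$.
> 4. For each $K\in\mathcal K$, compute by dynamic programming
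> $$T_K(X)=\delta^{k(q+1)}\sum_{v_0,\dots,v_q}\ \prod_{i=0}^qX_{v_i}\prod_{i=1}^qK(v_i-v_{i-1}).$$
> 5. Reject if some $|T_K(X)|\ge(C_3V)^{q/2}$.

### C. RandomBend

The prior starts from a smoothed dead-leaves field [13]. Take a unit-intensity Poisson process of triples (center, time, color) in $\mathbb R^k\times(0,\infty)\times[-1,1]$. Let $\chi(x)$ be the color of the earliest triple whose center is within distance $2$ of $x$.

Fix a smooth radial $\varphi\ge0$, not identically zero, supported in the unit ball. Let $g:\mathbb R^k\to\mathbb R^k$ have independent coordinates distributed as $\varphi*\chi$. Scale $\varphi$ so that $g$, $\nabla g$ and $\nabla^2g$ always have norm at most $1$.

Put $J=\lceil3\log_2n\rceil$, $r_j=2^{-j}$ and $\beta=\sqrt{\varepsilon/J}$, where $\varepsilon=\varepsilon(k,\Lambda)$ is a small constant. Fix $0<\eta\le\beta r_J$. Write points of $\mathbb R^{2k}$ as $(x,y)$ with $x,y\in\mathbb R^k$, and define the slabs
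$$S_j=\{|y|\le2\beta r_j\}\quad(0\le j\le J),\qquad S_{J+1}=\{|y|\le\eta\}.$$

> **Algorithm 3: RandomBend**
> 1. For $0\le j\le J$, draw independent fields $g_j$ distributed as $\beta r_j\,g(\cdot/r_j)$.
> 2. Set $\Psi_j(x,y)=\big(x+\nabla g_j(x)^\top y,\ y-g_j(x)\big)$.
> 3. Set $\Phi=\Psi_0^{-1}\circ\dots\circ\Psi_J^{-1}:S_{J+1}\to S_0$.
> 4. Draw $Y_0$ uniformly from the unit ball of $\mathbb R^k$. Output $F(x)=\Phi(x,0)+(0,Y_0)$.

The second component of $\Psi_j$ displaces the plane. The first tilts its normal directions to match, which cancels the first-order distortion. Lemma 5 shows that the inverses exist and that $F\in\mathcal F$.

The *trajectory* of a point $z$ is given by $z^0=z$ and $z^{j+1}=\Psi_j(z^j)$. We say that $z$ *survives* if $z^j\in S_j$ for all $0\le j\le J+1$.

## IV. Theoretical Analysis

Two lemmas carry the analysis. The first finds a scale near which a Lipschitz map is unusually flat. We extend each $F\in\mathcal F$ to a $C$-Lipschitz map on $\mathbb R^k$ supported in $[-1,2]^k$.

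**Lemma 1** (Flat scale). *For each $F\in\mathcal F$ there is a scale $r=2^{-j}$, $L\le j\le2L$, with the following property. The dyadic cubes $Q\subset[0,1]^k$ of side $r$ carry affine maps $\ell_Q$, with linear parts $A_Q$, such that*
$$\sum_Q\int_{3Q}|F-\ell_Q|^2\le\frac{Cr^2}L,\tag{3}$$
*and, for every integer $t\ge1$ and every $|h|\le2^{-t}r$,*
$$\sum_Q\int_Q|F(x+h)-F(x)-A_Qh|^2\,dx\le C(2^{-t}r)^2\,\frac tL.\tag{4}$$

The second shows that the random manifold is unlikely to pass through prescribed points.

**Lemma 2** (Survival). *Let $u_1,\dots,u_q$ be in greedy order, with pairwise distances at least $n^{-2}$. Let $z_1,\dots,z_q\in\mathbb R^{2k}$ satisfy $\frac14|u_i-u_l|\le|z_i-z_l|\le4|u_i-u_l|$ for all $i,l$. Then*
$$P(z_1,\dots,z_q\text{ all survive})\le C^q(\eta/\beta)^{kq}\,W(u).$$

These estimates lead to our main result.

**Theorem 3** (Main Theorem). *Fix $k\ge1$ and $\Lambda>1$, and let $n\to\infty$.*

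*(i) There is $c>0$ such that $m\le c\sqrt{n/V_k(n)}$ implies $\mathcal R(n,m)\to1$.*

*(ii) For every $\alpha>0$ there is $C_\alpha$ such that $m\ge C_\alpha\sqrt{n/V_k(n)}$ implies $\limsup\mathcal R(n,m)\le\alpha$. This is achieved in polynomial time, by ChainScan for $k\le2$ and by TubeScan for $k\ge3$.*

The three regimes have a common form:
$$V_k(n)\asymp\sum_{t=1}^L(L/t)^{k/2}.$$
Over $t$ scales, a tangent direction diffuses by an angle $\sqrt{t/L}$ in each of the $k$ normal directions. The sum therefore reflects the returns of a $k$-dimensional random walk. Long ranges of scales dominate for $k=1$, all dyadic ranges of $t$ contribute equally for $k=2$, and a bounded range suffices for $k\ge3$.

The map $x\mapsto(x,f(x))$ is bi-Lipschitz whenever $f$ is Lipschitz, so part (ii) applies to matching.

**Corollary 3.1.** *Suppose that the inliers are pairs $(U_i,f(U_i))$ for an unknown $f:[0,1]^k\to[-2,2]^k$ whose Lipschitz constant has a fixed bound. Then $m=C_\alpha\sqrt{n/V_k(n)}=o(\sqrt n)$ inliers suffice for polynomial-time detection with asymptotic risk at most $\alpha$.*

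Appendix B contains the proofs.

## V. Conclusion

We have determined, up to constants, how many inliers are needed to detect a $k$-dimensional bi-Lipschitz manifold in $2k$-dimensional clutter. The rate is attained in polynomial time, and it is the same for every fixed distortion $\Lambda>1$. The manifolds in our lower bound need not be graphs of Lipschitz functions. For that smaller class we have proved only the upper bound of Corollary 3.1.

## Appendix A. Parameters Table

| Notation | Name | Value or constraint |
|---|---|---|
| $n$, $m$ | Clutter intensity, mean number of inliers | $n\to\infty$ |
| $\Lambda$ | Distortion | Fixed, greater than $1$ |
| $L$ | Range of scales in the tests | $\lfloor(\log_2n)/(100k)\rfloor$ |
| $\sigma$, $\sigma_t$ | Angular tolerances | $L^{-1/2}$, $\sqrt{t/L}$ |
| $\delta$ | Cell side | $2^{-3L}$ |
| $J$ | Last level of the prior | $\lceil3\log_2n\rceil$ |
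| $\beta$ | Bending angle per level | $\sqrt{\varepsilon/J}$ |
| $\eta$ | Auxiliary thickness | Sent to $0$ |

## Appendix B. Proof

### A. The upper bound

**Proof of Lemma 1.** For $i\in\mathbb Z$, let
$$E_i=\int_{2^i\le|\omega|<2^{i+1}}|\omega|^2|\hat F(\omega)|^2\,d\omega.$$
Then $\sum_iE_i\le C$. By the weak-type maximal inequality on $\mathbb Z$, some integer $j\in[L,2L]$ satisfies $\sum_{|i-j|\le t}E_i\le Ct/L$ for all $t\ge1$.

Write $F=F_1+F_2$, where $F_1$ contains the frequencies $|\omega|<2^j$. Plancherel's identity gives
$$\|\nabla^2F_1\|_2^2\le C\sum_{i<j}4^iE_i\le\frac C{r^2L},\qquad\|F_2\|_2^2\le C\sum_{i\ge j}4^{-i}E_i\le\frac{Cr^2}L.$$
For $|h|\le2^{-t}r$ it also gives
$$\|F_2(\cdot+h)-F_2\|_2^2\le C\sum_{i\ge j}\min(|h|^2,4^{-i})E_i\le C(2^{-t}r)^2\frac tL.$$
Two applications of the Poincaré inequality yield an affine $\ell_Q$ with
$$\|F_1-\ell_Q\|_{L^2(3Q)}+r\|\nabla F_1-A_Q\|_{L^2(3Q)}\le Cr^2\|\nabla^2F_1\|_{L^2(3Q)}.$$
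Moreover,
$$\int_Q|F_1(x+h)-F_1(x)-A_Qh|^2\,dx\le|h|^2\|\nabla F_1-A_Q\|^2_{L^2(3Q)}.$$
The cubes $3Q$ have bounded overlap, so summing over $Q$ proves (3) and (4). ∎

Put $\epsilon_Q^2=r^{-k-2}\int_{3Q}|F-\ell_Q|^2$. By (3), the average of $\epsilon_Q^2$ over the cubes is at most $C\sigma^2$. For a unit vector $e$, compare $F$ and $\ell_Q$ at $x$ and $x+re/4$, and average over $x\in\frac12Q$. This gives
$$\Lambda^{-1}-C\epsilon_Q\le|A_Qe|\le\Lambda+C\epsilon_Q.\tag{5}$$

**Proof of Theorem 3(ii) for $k\ge3$.** Group at least half of the cubes into disjoint rows of $L$ consecutive cubes in direction $e_1$. Some row $Q_1,\dots,Q_L$ has $\sum_i\epsilon_{Q_i}^2\le C$, and hence $\sum_i\epsilon_{Q_i}\le C\sigma L$.

Let $b_i$ be the value of $\ell_{Q_i}$ at the center of $Q_i$. Then $|b_i|\le C$ and $\|A_{Q_i}\|\le C$. Comparing $\ell_{Q_i}$ and $\ell_{Q_{i+1}}$ in $L^2(Q_{i+1})$ gives
$$r^{-1}|b_{i+1}-b_i-rA_{Q_i}e_1|+\|A_{Q_{i+1}}-A_{Q_i}\|\le C(\epsilon_{Q_i}+\epsilon_{Q_{i+1}}).$$
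Round $b_i/(\sigma r)$ and $A_{Q_i}/\sigma$ to integer arrays. For large $C_1$ these satisfy (2) and define a tube $T^*$.

By Markov's inequality, $|F-\ell_Q|\le C\sigma r$ on at least half of the volume of the row. Enlarging $C_1$, we find that $T^*$ contains a Poisson number of inliers with mean at least $mLr^k/2$.

There are at most $e^{CL}$ tubes. Indeed, the scale and the first piece have $e^{CL}$ possible values. The differences in (2) form an integer vector with $O(L)$ entries and $\ell_1$ norm $O(L)$, so they also have $e^{CL}$ possible values. In particular, the test runs in polynomial time.

A piece has volume at most $Cr^{2k}\sigma^k$. The clutter count in a tube therefore has mean at most $\nu=CnLr^{2k}\sigma^k$. Since $r^{2k}\ge n^{-0.04}$, we have $\Delta\to\infty$ and $\Delta\le\nu$. By Bernstein's inequality, the count deviates from its mean by more than $\Delta$ with probability at most
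$$2\exp\big(-\Delta^2/(4\nu)\big)\le2\exp(-cC_2^2L).$$
For large $C_2$, a union bound shows that the type I error tends to zero.

If $m\ge8C_2\sqrt{n\sigma^k}$, the inlier count in $T^*$ has mean at least $4\Delta$. It exceeds $2\Delta$ with probability tending to one, so the type II error tends to zero uniformly in $F$. Finally, $\sigma^{-k}\asymp V$. ∎

**Lemma 4.** *Let $k\le2$. Each $K\in\mathcal K$ is supported in an open half-space whose boundary contains the origin, and $\delta^{2k}\sum_{z\in\delta\mathbb Z^{2k}}K(z)^2\le CV$. For each $F\in\mathcal F$, some $K\in\mathcal K$ satisfies*
$$I_K:=\int\prod_{i=1}^qK\big([F(x_i)]-[F(x_{i-1})]\big)\,dx_0\cdots dx_q\ge(cV)^q,$$
*where each $x_i$ ranges over $[0,1]^k$.*

*Proof.* The support property holds by definition. For $k=1$, summing first in the direction orthogonal to $e$ bounds the normalized sum of squares by $C\delta\sum_h1/h\le CL$.

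For $k=2$, the $t$-th summand of $K$ is supported where $|z|\asymp h_t$, so these supports have bounded overlap. Also $\delta\le\sigma_th_t$. The normalized sum of squares is therefore at most
$$C\sum_t(\sigma_th_t)^{-4}\,h_t^2\,(\sigma_th_t)^2=CV',\qquad V':=\sum_t\sigma_t^{-2}\asymp L\log L.$$

To bound $I_K$ from below we sample a random chain $x_0,\dots,x_q$. Write $z_i=[F(x_i)]-[F(x_{i-1})]$.

*Case $k=2$.* Use the scale of Lemma 1. Choose $Q$ uniformly, and choose $x_0$ uniformly in $\frac12Q$. Draw independent steps $d_i=x_i-x_{i-1}$ as follows. Pick $t_i=t$ with probability $\sigma_t^{-2}/V'$. Then pick $d_i$ uniformly in the disc with center $\frac34h_te_1$ and radius $h_t/(64\Lambda^4)$.

These discs are disjoint, and the chain stays in $Q$ because $q2^{-L^{1/4}}<1/4$. Its joint density is at most
$$4\prod_{i=1}^q\frac C{V'(\sigma_{t_i}h_{t_i})^2}.\tag{6}$$
Given $Q$, the point $x_{i-1}$ has density at most $4/r^2$ and is independent of $d_i$. Let $A$ be $A_Q$ rounded to $(\sigma\mathbb Z)^{4\times2}$, and put
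$$a_i=\frac{|z_i-Ad_i|}{\sigma_{t_i}h_{t_i}}.$$
By (4), $\mathbb Ea_i\le C$. Thus with probability at least $1/2$ we have both $\sum_ia_i\le Cq$ and $\epsilon_Q\le C\sigma$.

On this event, (5) shows that $A$ indexes a kernel $K$. The choice of discs gives $\langle Ad_i,Ae_1\rangle\ge h_{t_i}/(8\Lambda^2)$ and $|Ad_i|\le2\Lambda h_{t_i}$. Also $|z_i-Ad_i|\le CqL^{-1/4}h_{t_i}=o(h_{t_i})$. Hence the indicator in the $t_i$-th summand equals $1$ at $z_i$, and
$$\prod_iK(z_i)\ge e^{-Cq}\prod_i(\sigma_{t_i}h_{t_i})^{-2}.$$
There are at most $CL^4$ matrices $A$, so one of them accounts for probability at least $cL^{-4}$. Comparison with (6) gives $I_K\ge cL^{-4}(cV')^q$. Since $L\le e^q$, the claim follows.

*Case $k=1$.* Choose $e$ with $\langle F(1)-F(0),e\rangle\ge c_1:=1/(2\Lambda)$. For $s\in[0,c_1]$, let $x(s)$ be the first $x$ with $\langle F(x)-F(0),e\rangle=s$. This function is increasing. Since $F$ is $\Lambda$-Lipschitz, it maps Lebesgue measure to a measure bounded by $\Lambda\,\mathrm{Leb}$.

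Take $s_0$ uniform in $[0,c_1/2]$. Take independent steps $d_i=s_i-s_{i-1}$ with density $1/(dL\log2)$ on $[2^{-2L},2^{-L}]$, and put $x_i=x(s_i)$. Monotonicity gives $\int_0^{c_1-d}(x(s+d)-x(s))\,ds\le d$, so $\mathbb E[|z_i|/d_i]\le C$. Moreover, $d_i/2\le\langle z_i,e\rangle\le2d_i$.

With probability at least $1/2$ we therefore have $\prod_iK(z_i)\ge e^{-Cq}\prod_id_i^{-1}$. Comparing with the density of $(s_0,\dots,s_q)$ gives $I_K\ge c\Lambda^{-q-1}(cL)^q$. ∎

**Proof of Theorem 3(ii) for $k\le2$.** The first rule of Algorithm 2 has vanishing type I error and handles $m>n^{0.6}$. Assume now that $m\le n^{0.6}$.

We use the classical local limit bound for the Poisson law. A Poisson$(\mu)$ variable plus an independent $\mathrm{Unif}[-\frac12,\frac12]$ variable is within $C\mu^{-1/2}$ of $N(\mu,\mu)$ in total variation. For $\mu\ge\lambda$, changing the variance from $\mu$ to $\lambda$ costs at most $C(\mu-\lambda)/\lambda$.

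There are $M\le Cn^{0.06}$ cells, and $\lambda\ge n^{0.94}$. At a total variation cost $C(M/\sqrt\lambda+m/\lambda)=o(1)$, we may thus assume that
$$X=s+\zeta,\qquad s_v=\frac m{\sqrt\lambda}\,\mathrm{Leb}\{x:[F(x)]=v\}.$$
Here the real and imaginary parts of the $\zeta_v$ are independent standard normals, and $s=0$ under $H_0$.

By the half-space property, a chain contributing to $T_K$ has distinct vertices, and its vertex set determines its order. Under $H_0$ the monomials are therefore orthogonal, and Lemma 4 gives $\mathbb E|T_K|^2\le(CV)^q$. Since $|\mathcal K|\le CL^5\le Ce^{5q}$, the type I error tends to zero for large $C_3$.

Under $H_F$, put $\theta=m^2V/n$ and assume $\theta\ge1$. The kernel from Lemma 4 satisfies
$$T_K(s)=(m/\sqrt n)^{q+1}I_K\ge(c\theta V)^{q/2},\tag{7}$$
where we used $V\le C^q$.

It remains to show that the noise rarely cancels this value. For fixed $\zeta$, factor the polynomial in $u\in\mathbb C$ as
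$$T_K(s+u\zeta)=T_K(s)\prod_{l=0}^q(1-a_lu),$$
allowing $a_l=0$. For $u$ uniform on the unit circle, $\sup_a\mathbb E|1-au|^{-1/2}\le C$, because $|1-au|\ge|\sin\arg(au)|$ when $a\neq0$. Since $u\zeta$ has the same law as $\zeta$, Hölder's inequality gives
$$\mathbb E\left|\frac{T_K(s)}{T_K(s+\zeta)}\right|^{1/(2q+2)}\le C.$$
Thus $|T_K(X)|\ge\gamma^{q+1}T_K(s)$ with probability at least $1-C\sqrt\gamma$, for each $\gamma\in(0,1)$. Choose $\gamma$ with $C\sqrt\gamma\le\alpha$. By (7), the test rejects on this event once $\theta$ exceeds a constant depending on $\alpha$. ∎

### B. The random manifold

**Lemma 5.** *The field $g$ has the following properties.*

*(a) The restrictions of $(g,\nabla g)$ to sets at mutual distances greater than $6$ are jointly independent.*

*(b) The law of $(g(x),\nabla g(x)e)$ is the same for all $x$ and all unit vectors $e$. It is invariant under a sign change of any coordinate of $\nabla g(x)e$.*

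*(c) The vector $g(x)$ has a bounded density.*

*Furthermore, $\Psi_j$ multiplies distances in $S_j$ by a factor in $[1-2\beta^2,1+3\beta^2]$, and each point of $S_{j+1}$ has exactly one preimage in $S_j$.*

*Proof.* The values $g(x)$ and $\nabla g(x)$ depend only on triples with centers within distance $3$ of $x$. This proves (a).

Each coordinate field is invariant in law under Euclidean isometries. Reflecting it through $x$ preserves its value at $x$ and reverses its gradient. This proves (b).

For (c), list the triples with centers within distance $3$ of $x$ in order of time. Let $N$ be the rank of the first whose center is within distance $1$, so that $\mathbb EN=3^k$. Given the centers and times, $(\varphi*\chi)(x)$ is a combination of $N$ independent uniform colors. Its coefficients are nonnegative and sum to $\int\varphi$. Its conditional density is therefore at most $CN$, which proves (c).

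On $S_j$, the derivative of $\Psi_j$ has the form $I+\Omega+E$, where $\Omega$ is antisymmetric, $\|\Omega\|\le\beta$ and $\|E\|\le2\beta^2$. The slab is convex, and averaging along a segment preserves this form. The distance bound now follows from $|(I+\Omega)v|^2=|v|^2+|\Omega v|^2$.

Given $(x',y')\in S_{j+1}$, the map $x\mapsto x'-\nabla g_j(x)^\top(y'+g_j(x))$ is a $3\beta^2$-contraction. Its fixed point gives a preimage $(x,y'+g_j(x))\in S_j$. The distance bound gives uniqueness. ∎

We take $\varepsilon$ so small that every composition of consecutive maps $\Psi_j$, along trajectories that stay in the slabs, changes distances by a factor of at most $\min(\Lambda,2)$. The map $\Phi$ moves points by at most $4\beta$. Hence RandomBend always outputs an element of $\mathcal F$.

**Lemma 6.** *Let $0\le j_0\le j_1\le J$ and $t=j_1-j_0+1$. Start trajectories from fixed points at time $j_0$.*

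*(a) For one trajectory $(x^j,y^j)$ and any $h>0$, we have $P(|y^{j_1+1}|\le h)\le C\big(h/(\beta r_{j_0})\big)^k$.*

*(b) Let $j_1<J$, and take two starting points whose distance lies in $[r_{j_1}/32,\,4r_{j_1}]$. The probability that both trajectories lie in $S_j$ for all $j_0\le j\le j_1+1$ is at most $C2^{-kt}t^{-k/2}$.*

*Proof.* (a) We have $y^{j_1+1}=y^{j_0}-\sum_jg_j(x^j)$. The point $x^j$ depends only on earlier fields. By Lemma 5(b), the vectors $g_j(x^j)/(\beta r_j)$ are therefore independent and identically distributed. Apply Lemma 5(c) to the first of them.

(b) Let $(x^j,y^j)$ be the first trajectory, and let $v_j=(\xi_j,\zeta_j)$ be the second minus the first. Call the pair *alive at $j$* if both have been in their slabs through time $j$. While it is alive, $r_{j_1}/64\le|v_j|\le8r_{j_1}$, and we define
$$w_j=\frac{\zeta_j}{\beta|v_j|},\qquad c_j=\frac{|\xi_j|}{|v_j|}=\sqrt{1-\beta^2|w_j|^2}.$$
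At all times let $D_j=-\nabla g_j(x^j)\hat\xi_j/\beta$, where $\hat\xi_j=\xi_j/|\xi_j|$, or $\hat\xi_j=e_1$ if $\xi_j=0$. Put $d_j=2^{j-j_1}$. If the pair is alive at $j$, Taylor's formula gives
$$w_{j+1}=\frac{|v_j|}{|v_{j+1}|}\,(w_j+c_jD_j+f_j),\qquad|f_j|\le4d_j.$$
Let $\mu_j=(1+d_j)(1+3\beta^2)^2$. The inequality $(a+f)^2\ge a^2/(1+d)-f^2/d$ shows that each coordinate $l$ satisfies
$$w_{j+1,l}^2\ge(w_{j,l}+c_jD_{j,l})^2/\mu_j-16d_j.\tag{8}$$
If the pair is alive at $j_1+1$, then $|w_{j_1+1}|\le128$.

*Conditioning.* The pairs $(g_j(x^j)/(\beta r_j),D_j)$ are identically distributed, and each is independent of all earlier fields. Put $s_{j,l}=D_{j,l}^2\in[0,1]$. Let $\mathcal G$ be generated by the field $g_{j_0}$ and by $g_j(x^j)$ and $s_{j,l}$ for $j_0<j\le j_1$ and all $l$. For such $j$, conditionally on $\mathcal G$ and the fields before $j$, the signs of the nonzero coordinates of $D_j$ are independent and fair.

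The mean $\bar s=\mathbb Es_{j,l}$ is positive. Otherwise $g$ would be constant, contradicting Lemma 5(a) and (c). Let $\tau\ge4$ be minimal such that
$$\tau+\sum_{i=j}^{j_1}s_{i,l}\ge\frac{\bar s}2(j_1-j+1)\qquad\text{for all }j_0<j\le j_1\text{ and all }l.$$
Hoeffding's inequality and a union bound give exponential tails for $\tau$. Hence $\mathbb E\tau^{k/2}\le C$.

*A Gaussian test function.* Put $K_0=15(1+8/\bar s)$ and $\lambda_j=\mu_j/(1-2kK_0\beta^2)$. Define $\mathcal G$-measurable numbers backward from $B_{j_1+1,l}=\tau$ by
$$B_{j,l}=\lambda_j\Big(B_{j+1,l}+2s_{j,l}+\frac{8s_{j,l}}{B_{j+1,l}}\Big),\qquad j_0<j\le j_1.$$
Since $\prod_j(1+d_j)\le e^2$, we have $\prod_j\lambda_j\le15$ when $\varepsilon$ is small. Consequently,
$$\max\Big(\tau,\frac{\bar s}2(j_1-j+1)\Big)\le B_{j,l}\le15\big(\tau+4(j_1-j+1)\big).\tag{9}$$
For each $j$, the numbers $B_{j,l}$ are thus within a factor $K_0$ of one another. Set $\mathcal Q_j(w)=\sum_lw_l^2/B_{j,l}$.

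Fix $j$ and abbreviate $w=w_j$, $s_l=s_{j,l}$ and $B_l=B_{j+1,l}$. Averaging over the signs, with $\cosh x\le e^{x^2/2}$, gives
$$\mathbb E\exp\Big(-\sum_l\frac{(w_l+c_jD_{j,l})^2}{\mu_jB_l}\Big)\le\exp\Big(-\sum_l\frac{w_l^2(1-2s_l/B_l)+c_j^2s_l}{\mu_jB_l}\Big).$$
Because $B_l\ge4$, we have
$$\frac{1-2s_l/B_l}{B_l}\ge\frac1{B_l+2s_l+8s_l/B_l}\ge\frac1{2B_l}.$$
Also $c_j^2=1-\beta^2|w|^2$ and $|w|^2\sum_ls_l/B_l\le kK_0\sum_lw_l^2/B_l$. Combining these facts with (8), whenever the pair is alive at $j$,
$$\mathbb E\big[e^{-\mathcal Q_{j+1}(w_{j+1})}\,\big|\,\mathcal G,\ \text{fields before }j\big]\le\exp\Big(-\mathcal Q_j(w_j)-\sum_l\frac{s_{j,l}}{B_{j+1,l}}+C(d_j+\beta^2)\Big).\tag{10}$$

*Iteration.* The recursion implies
$$\log\frac{B_{j,l}}{B_{j+1,l}}\le\log\lambda_j+\frac{2s_{j,l}}{B_{j+1,l}}+\frac{8s_{j,l}}{B_{j+1,l}^2}.$$
The last terms have a bounded sum over $j$, because $B_{j+1,l}\ge4+\sum_{i>j}s_{i,l}$. Together with (9), this gives
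$$\sum_{j>j_0}\frac{s_{j,l}}{B_{j+1,l}}\ge\frac12\log\frac t\tau-C.$$
Iterate (10), using $\sum_j(d_j+\beta^2)\le C$ and the final bound $|w_{j_1+1}|\le128$. We obtain
$$P(\text{alive at }j_1+1\mid\mathcal G)\le C(\tau/t)^{k/2}.$$

Being alive also requires the $\mathcal G$-measurable event $|y^{j_1+1}|\le2\beta r_{j_1+1}$. Condition on the pairs $(g_j(x^j),D_j)$ with $j>j_0$, which determine $\tau$. As in (a), this event then has probability at most $C2^{-kt}$. Taking expectations proves (b). ∎

**Proof of Lemma 2.** While all trajectories remain in their slabs, their distances are within a factor $8$ of the corresponding distances between the $u_i$.

*Step 1: quiet levels.* For $0\le j\le J$, call $(i,j)$ *active* if $\rho_i\ge r_j$. Call it *quiet* if it is active and no $u_l$ satisfies $r_j/2<|u_l-u_i|\le128r_j$. The points active at level $j$ are $r_j$-separated, and every $(i,J)$ is quiet.

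At most $Cq$ active pairs fail to be quiet. To see this, let $u_l$ witness that $(i,j)$ is not quiet. By the greedy order, some $u_{l'}$ with $\rho_{l'}\ge r_j/4$ is within $r_j/4$ of $u_l$. Then $l'\ne i$. The later index $a$ of $i,l'$ satisfies
$$r_j/4\le\rho_a\le129r_j,\qquad|u_a-u_i|\le129r_j.$$
Given $a$, there are $O(1)$ possible $j$, and then $O(1)$ possible $i$ by packing.

*Step 2: runs.* For $i\ge2$ define
$$I_i=\{0\le j\le J:\ 2\rho_i\le r_j<R_i/256\}.$$
Then $J\notin I_i$ and $|I_i|\ge\log_2(R_i/\rho_i)-C$.

Every point is within $\rho_i$ of $\{u_1,\dots,u_{i-1}\}$. Its distance from $u_{\pi(i)}$ is therefore either at most $\rho_i$ or at least $R_i-\rho_i$. Also $\rho_{\pi(i)}\ge R_i$. Thus all levels in $I_i$ are quiet for $\pi(i)$. If $i<i'$ and $\pi(i)=\pi(i')$, then $R_{i'}\le\rho_i$, so $I_i$ and $I_{i'}$ are disjoint.

Partition the quiet levels of each index into intervals, called *runs*, so that each nonempty $I_i$ is a run of $\pi(i)$. By Step 1, this can be done with at most $Cq$ runs in total. In the run $I_i$ we track both $z_{\pi(i)}$ and $z_i$. In any other run we track only the point that owns it.

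Suppose that all trajectories have stayed in their slabs up to the start of a run $I$ of length $t$. By Lemma 6, the conditional probability that its tracked points survive the run is at most
$$\kappa_I=C2^{-kt}\times\begin{cases}t^{-k/2},&I\text{ is one of the runs }I_i,\\ \big(\eta/(\beta r_{J+1})\big)^k,&J\in I,\\ 1,&\text{otherwise.}\end{cases}$$
In the first case the last level $j_1$ satisfies $2\rho_i\le r_{j_1}<4\rho_i$, so the distance hypothesis of Lemma 6(b) holds.

*Step 3: the bounds multiply.* Suppose that all trajectories have stayed in their slabs through time $j$. The owners of two runs containing $j$ are then more than $16r_j$ apart. Each tracked companion is within $4r_j$ of its owner. Hence the $x$-coordinates tracked by different runs are more than $6r_j$ apart. By Lemma 5(a), their transitions at level $j$ are conditionally independent.

For a run $I=[j_0,j_1]$, let $h_I(j)$ be the probability, from the positions at time $j$, that its tracked points lie in their slabs at times $j,\dots,j_1+1$. Define
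$$M_j=\mathbf 1\{\text{all trajectories are in their slabs through time }j\}\prod_{I:\,j_0<j\le j_1}h_I(j)\prod_{I:\,j_0\ge j}\kappa_I.$$
Conditional independence and the bound $h_I(j_0)\le\kappa_I$ show that $M_j$ is a supermartingale. Since $M_{J+1}$ is the indicator that all points survive, this event has probability at most $\prod_I\kappa_I$.

*Step 4: evaluating the product.* Let $j(i)$ be the first active level of $i$. If all its active levels were quiet, its powers of $2$ and its final factor would multiply to
$$2^{-k(J+1-j(i))}\Big(\frac\eta{\beta r_{J+1}}\Big)^k=\Big(\frac\eta{\beta r_{j(i)}}\Big)^k.$$
The non-quiet pairs and the constants of the runs cost at most $C^q$ in total. We have $r_{j(1)}=1$, and $r_{j(i)}\ge c\rho_i$ for $i\ge2$. Finally,
$$\max(1,|I_i|)^{-k/2}\le C\psi\big(\log(R_i/\rho_i)\big).$$
Multiplying these bounds proves the lemma. ∎

### C. The lower bound

**Lemma 7.** *Let $H=\int_0^{\log(\sqrt k\,n^2)}\psi(t)\,dt$. The integral of $W$ over the greedily ordered, $n^{-2}$-separated $q$-tuples is at most $e\,(CH)^{q-1}$.*

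*Proof.* For a finite set $S$ and $a\in S$, put $R_a(S)=\min(\sqrt k,\operatorname{dist}(a,S\setminus\{a\}))$. For $n^{-2}\le\rho\le\min_aR_a(S)$, define
$$\Theta(S,\rho)=\sum_{a\in S}\frac1H\int_{n^{-2}}^\rho\psi\Big(\log\frac{R_a(S)}r\Big)\frac{dr}r.$$
Each summand lies in $[0,1]$.

Add a point $u$ at distance $r\in[n^{-2},\rho]$ from $S$. If this decreases both $R_a$ and $R_{a'}$, then $|a-a'|$ exceeds both $|a-u|$ and $|a'-u|$. The two points therefore subtend an angle greater than $60^\circ$ at $u$. Only $O(1)$ summands can change, so
$$\Theta(S\cup\{u\},r)\le\Theta(S,r)+C_0.$$

Consider continuations of $S$ by at most $p$ points whose insertion distances are nonincreasing and lie in $[n^{-2},\rho]$. Give each new point its factor in $W$, multiplied by a parameter $\vartheta$. Let $Z_p(S,\rho)$ be the total integral, including the value $1$ for the empty continuation.

We prove $Z_p\le e^\Theta$ by induction. The case $p=0$ is clear. Polar coordinates around the nearest point of $S$ give
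$$
\begin{aligned}
Z_{p+1}(S,\rho)&\le1+C\vartheta\sum_{a\in S}\int_{n^{-2}}^\rho\psi\Big(\log\frac{R_a(S)}r\Big)e^{\Theta(S,r)+C_0}\frac{dr}r\\
&=1+C\vartheta He^{C_0}\big(e^{\Theta(S,\rho)}-1\big).
\end{aligned}
$$
The choice $\vartheta=(CHe^{C_0})^{-1}$ closes the induction. Now take $S=\{u_1\}$ and $\rho=\sqrt k$, so that $\Theta=1$, and integrate over $u_1$. This gives $\vartheta^{q-1}\int W\le e$. ∎

**Proof of Theorem 3(i).** We use a truncated second moment. Draw $F$ from RandomBend. Temporarily replace the inliers by
$$Z_i=\Phi(U_i,Y_i)+(0,Y_0),$$
where the $Y_i$ are independent and uniform in the $\eta$-ball of $\mathbb R^k$. Let $\mathcal E$ be the event that the $U_i$ are $n^{-2}$-separated. Since $m\le\sqrt n$, we have $P(\mathcal E^c)\le Cm^2n^{-2k}\to0$.

Let $p_q$ be the density of $(Z_1,\dots,Z_q)$, averaged over the prior and restricted to the event that $U_1,\dots,U_q$ are $n^{-2}$-separated. Put $p_0=1$. The Jacobian of $\Phi^{-1}$ is at most $2^{2k}$, so
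$$p_q(z)\le(C\eta^{-k})^q\,P\big(z_i-(0,Y_0)\text{ survives for every }i\big).$$
The event $z_1-(0,Y_0)\in S_0$ has probability at most $C\beta^k$. Conditioning on $Y_0$, we obtain
$$p_q(z)\le C^q\beta^{-k(q-1)}W(u)$$
whenever $z$ and $u$ satisfy the hypotheses of Lemma 2. On the separation event, $Z$ and $U$ satisfy these hypotheses after a common reordering. There are $q!$ possible orders, so Lemma 7 gives
$$\|p_q\|_2^2=\mathbb E\big[p_q(Z)\,\mathbf 1\{\text{separated}\}\big]\le q!\,C\,(C\beta^{-k}H)^{q-1}.\tag{11}$$
Integrating $\psi$ shows that $\beta^{-k}H\asymp V$ in each of the three regimes.

Let $\mathcal X$ be the observed point set. The mixture alternative, restricted to $\mathcal E$, has the following density with respect to $P_0$:
$$\mathcal L=e^{-m}\sum_{S\subset\mathcal X}(m/n)^{|S|}p_{|S|}(S).$$
Expand $\mathcal L^2$ over pairs of subsets with $q$ common points and with $a$ and $b$ further points. Integrating $a$ arguments out of $p_{q+a}$ gives at most $p_q$. The Mecke formula for Poisson processes therefore yields
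$$\mathbb E_0\mathcal L^2\le e^{-2m}\sum_{q,a,b\ge0}\frac{(m^2/n)^q\,m^{a+b}}{q!\,a!\,b!}\|p_q\|_2^2\le1+\frac{Cm^2}n\sum_{q\ge1}\Big(\frac{Cm^2V}n\Big)^{q-1},$$
where the last step uses (11).

If $m\le c\sqrt{n/V}$ with $c$ small, the right side is at most $1+C/V$. Also $\mathbb E_0\mathcal L=P(\mathcal E)\to1$. Hence $\mathbb E_0(\mathcal L-1)^2\to0$. The total variation distance between the full mixture and $P_0$ thus tends to zero, uniformly in $\eta$.

For fixed $n$, let $\eta\to0$. The mixture converges weakly to $\mathbb E_FP_F$, and total variation is lower semicontinuous under weak convergence. Since $F\in\mathcal F$ almost surely,
$$\mathcal R(n,m)\ge1-\|\mathbb E_FP_F-P_0\|_{\mathrm{TV}}\longrightarrow1.\qquad∎$$
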